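# For Which Tuple Lengths Is Parsimony Consistent Under the Poisson Model?

Claude

*Autonomous unpublished manuscript*

Maximum parsimony (MP) can be applied to $k$-tuples of sites, each treated as one unordered character. Steel and Penny showed that, for four taxa, the choice of $k$ has no effect on statistical consistency. Here we determine what can happen on larger trees under the Poisson (Jukes-Cantor) model with any number $r\ge2$ of states. The values of $k$ for which MP is consistent can form any finite or cofinite set, and no other. Under a molecular clock, exactly the cofinite sets occur. If $k$ may depend on the sequence length $N$, then MP is consistent for every Poisson model with a clock if and only if $k\to\infty$ and $k\le(\frac12+o(1))\log_rN$. Finally, for clocklike trees with at most $n$ leaves and edge lengths in $[f,g]$, where $g$ is fixed, $f$ is small and $n$ is large, the tuple length beyond which consistency is guaranteed has order exactly $f^{-1}\log n$.

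Key words: phylogeny, maximum parsimony, statistical consistency, $k$-tuple-site data, molecular clock.

## Introduction

Maximum parsimony (MP) can converge to a wrong tree as sequences grow longer (Felsenstein 1978). Under simple symmetric models, a molecular clock prevents this for four taxa, but not for five or more (Hendy and Penny 1989). Since the trouble comes from states that arise more than once, it is tempting to enlarge the state space. One can cut the alignment into disjoint $k$-tuples of sites, regard each word of length $k$ as a state, and charge one unit for any change of word. We call the resulting method $\mathrm{MP}_k$.

Steel and Penny (2000, Theorem 3a) proved that, for four taxa and independent, identically distributed (i.i.d.) sites, $\mathrm{MP}_k$ is consistent either for every $k$ or for none. Mossel and Steel (2005) likewise caution against tuples as a general remedy for inconsistency. The closest subsequent work is that of Galla, Wicke, and Fischer (2019), who showed by computer algebra that the equivalence fails for five taxa. For two and four states and $k\in\{1,2,3\}$, they gave edge lengths at which consistency is gained, and others at which it is lost, as $k$ increases.

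Those examples leave open whether some weaker form of the four-taxon theorem survives. For instance, consistency might change at most once as $k$ grows, or might be settled by the first few values of $k$. Our main result, Theorem 3, rules out all such extensions. The only restriction that holds on all trees is that the answer is eventually constant in $k$. A clock imposes exactly one more restriction, which is that the eventual answer is "consistent." We then determine how long the tuples must be to take advantage of this.

We first fix some terminology. Trees are binary, have at least four leaves, and are compared as unrooted trees. The true tree is $T$. In the *Poisson model* there are $r\ge2$ equally frequent states, and each substitution leads to a uniformly chosen different state. Each edge has a positive, finite *length*, its expected number of substitutions per site. A *clock* holds if some point of the tree is equidistant from all the leaves. All sites have the same rate unless we mention *rate variation*, in which case their rates are i.i.d. and not almost surely zero.

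Let $\Gamma_U(k)$ be the expected parsimony score of one $k$-tuple on a tree $U$, minus its expected score on $T$. With ties broken at random, $\mathrm{MP}_k$ is consistent exactly when $\Gamma_U(k)>0$ for all $U\ne T$. The set of such $k\ge1$ is the *consistency set* of the model.

## What Does MP Do with Long Tuples?

Give each quartet $ab|cd$ a *weight* $q(ab|cd)$, the probability that at a single site $a$ agrees with $b$ and $c$ agrees with $d$. If the weights are distinct, run through the quartets from heaviest to lightest, accepting each one that is compatible with those already accepted. This produces a unique tree, the *greedy tree*.

**THEOREM 1.** *Consider an i.i.d. model in which every site pattern has positive probability.*

*(i) If single-site MP is consistent on every set of four taxa, then $\mathrm{MP}_k$ is consistent on the whole tree for all sufficiently large $k$. This applies to the Poisson model with a clock, with or without rate variation.*

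*(ii) If the quartet weights are distinct, then for each sufficiently large $k$, $\mathrm{MP}_k$ converges to the greedy tree.*

The proof is in section (a) of the appendix. Steel and Penny (2000) observed that, under a clock, one obtains a consistent method by running MP on quartets and combining the results. Theorem 1 shows that MP on long tuples does this implicitly.

The clock cannot be replaced by the assumption that the edges are short and equal. For any common edge length, there is a tree on which $\mathrm{MP}_k$ is inconsistent for all large $k$ (see the end of section (a)).

## Why Does the Tuple Length Matter?

When edges are short, a clade behaves like a single branch whose effective length depends on $k$.

Suppose a *central edge* of $T$ separates clades $A,B$ from clades $C,D$, where each clade includes its stem edge. Let $T'$ be obtained by exchanging $B$ and $C$. Give the central edge length $\epsilon^2y$, and every other edge $e$ length $\epsilon t_e$.

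For a clade $X$, let $s_X(\kappa)$ be the probability that the top of its stem remains joined to a leaf when each edge $e$ is retained independently with probability $e^{-\kappa t_e}$. Put
$$\tau_X(\kappa)=-s_X'(\kappa)/s_X(\kappa).$$

**THEOREM 2.** *Under the Poisson model, fix positive $t_e$, $y$ and $\kappa$, and let $\epsilon=\kappa/k$. As $k\to\infty$,*
$$\Gamma_{T'}(k)=\kappa\epsilon\,s_As_Bs_Cs_D\left[y+\frac{(\tau_A-\tau_D)(\tau_B-\tau_C)}{r-1}\right]+O(\epsilon^2).\tag{1}$$

This is proved in section (b). If $X$ is a single leaf, then $\tau_X$ is simply its edge parameter $t_e$. Thus, for four taxa, the bracket does not depend on $\kappa$, and it gives the usual short-edge description of the Felsenstein Zone. For larger clades, $\tau_X$ varies with $\kappa$. We will see that edges $j$ levels below the stem first affect it at order $\kappa^j$, so each level supplies an independent way to adjust the dependence on $k$.

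## Which Consistency Sets Are Possible?

A set $S$ of positive integers is *cofinite* if it omits only finitely many of them. A *switch* of $S$ is an integer $k\ge1$ such that exactly one of $k$ and $k+1$ belongs to $S$.

**THEOREM 3.** *Fix $r\ge2$, and let $S$ be a set of positive integers.*

*(i) $S$ is the consistency set of an $r$-state Poisson model if and only if it is finite or cofinite. If it has $K$ switches, $3K+4$ taxa suffice.*

*(ii) $S$ is the consistency set of an $r$-state Poisson model with a clock if and only if it is cofinite. If it has $K$ switches, $3\cdot2^K+1$ taxa suffice.*

*(iii) If $K=1$, five taxa suffice in both (i) and (ii).*

*In each construction, all the edges can be made arbitrarily short.*

The proof is in section (c). For example, there is a Jukes-Cantor tree on which $\mathrm{MP}_k$ is consistent precisely when $k$ is a prime below 100. There is also a clocklike tree on 13 taxa for which $k=3$ is the only tuple length that fails. Already for five taxa, consistency can persist up to any prescribed $k$ and then be lost permanently.

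The number of taxa must grow with $K$. Each $\Gamma_U$ is a sum of exponentials in $k$ (equation (2) below), so the number of switches is bounded in terms of the number of taxa.

## How Long Must the Tuples Be?

By Theorem 3(iii), no fixed $k$ works for all clocklike trees. It is therefore natural to let $k$ grow with the number $N$ of sites, using $\lfloor N/k\rfloor$ tuples.

**THEOREM 4.** *The method $\mathrm{MP}_{k(N)}$ is consistent for every $r$-state Poisson model with a clock if and only if*
$$k(N)\to\infty\qquad\text{and}\qquad\limsup_{N\to\infty}\frac{k(N)}{\log_rN}\le\frac12 .$$
*These conditions remain sufficient under rate variation.*

See section (d) for the proof. Unlike corrected parsimony (Penny et al. 1996), this method involves no correction for multiple changes, and so needs no knowledge of the distribution of rates.

We can also ask how the required length depends on the tree. Consider the Poisson model on rooted clocklike trees with at most $n$ leaves and all edge lengths in $[f,g]$. Let $k_0(n)$ be the least integer such that $\mathrm{MP}_k$ is consistent on all these trees for every $k\ge k_0(n)$.

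**THEOREM 5.** *If $0<f\le\min\{g,\frac12\}$, then*
$$k_0(n)\le1+\frac2f\ln\left(2r\,n^{3+6g}\right).$$
*If $f$ is sufficiently small in terms of $r$ and $g$, and $n$ is sufficiently large in terms of $r$, $f$ and $g$, then*
$$k_0(n)>\frac{g}{6f}\log_2n .$$

The lower bound, proved with the upper bound in section (e), comes from a repulsion between clades that are rich in closely related pairs of taxa.

## The Limits to Recoding: Open Questions

These results concern consistency, and they are not a recommendation to use long tuples in practice. Informative tuples become exponentially rare as $k$ grows. Moreover, the examples in Theorem 3 are finely tuned, with one edge much shorter than the others.

Two questions seem worth pursuing. First, Theorem 3 gives a number of switches that is linear in the number of taxa. Can a Poisson model produce superlinearly many? Second, to which other reversible substitution models does Theorem 4 extend? Theorem 1 suggests that the essential issue is the behavior of MP on four taxa under a clock.

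## LITERATURE CITED

FELSENSTEIN, J. 1978. Cases in which parsimony or compatibility methods will be positively misleading. Syst. Zool. **27**:401–410.

FITCH, W. M. 1971. Toward defining the course of evolution: minimum change for a specific tree topology. Syst. Zool. **20**:406–416.

GALLA, M., K. WICKE, and M. FISCHER. 2019. Statistical inconsistency of maximum parsimony for $k$-tuple-site data. Bull. Math. Biol. **81**:1173–1200. arXiv:1706.05568.

HENDY, M. D., and D. PENNY. 1989. A framework for the quantitative study of evolutionary trees. Syst. Zool. **38**:297–309.

LAST, G., and M. PENROSE. 2017. Lectures on the Poisson process. Cambridge University Press, Cambridge.

MOSSEL, E., and M. STEEL. 2005. How much can evolved characters tell us about the tree that generated them? *In* O. GASCUEL, ed. Mathematics of evolution and phylogeny. Oxford University Press, Oxford. arXiv:q-bio/0406048.

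PENNY, D., M. D. HENDY, P. J. LOCKHART, and M. A. STEEL. 1996. Corrected parsimony, minimum evolution and Hadamard conjugations. Syst. Biol. **45**.

RUSSO, L. 1981. On the critical percolation probabilities. Z. Wahrsch. Verw. Gebiete **56**:229–237.

SEMPLE, C., and M. STEEL. 2003. Phylogenetics. Oxford University Press, Oxford.

STEEL, M., and D. PENNY. 2000. Parsimony, likelihood, and the role of models in molecular phylogenetics. Mol. Biol. Evol. **17**:839–850.

## Appendix

### (a) Proof of Theorem 1

The score of a character on $U$ depends only on the partition $\pi$ that it induces on the $n$ leaves. Denote this score by $l(\pi,U)$. Write $\sigma\le\pi$ if $\sigma$ refines $\pi$, and let $q(\sigma)$ be the probability that a single site is constant on each block of $\sigma$. We identify the quartet $ab|cd$ with the partition whose only nonsingleton blocks are $\{a,b\}$ and $\{c,d\}$.

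A partition is *convex* on $U$ if its blocks span disjoint subtrees. Equivalently, $U$ displays $ab|cd$ whenever $a,b$ lie in one block and $c,d$ in another. The score is at least the number of blocks minus one, with equality exactly in the convex case (Semple and Steel 2003).

In general, $l(\pi,U)+1$ is the least number of blocks in a convex refinement of $\pi$. Indeed, cutting the edges that change in an optimal extension gives such a refinement, and merging blocks never raises a score.

Fix $U\ne T$, and put $\Delta(\pi)=l(\pi,U)-l(\pi,T)$. Let $\mathcal Q_U$ be the set of quartets displayed by exactly one of $T$ and $U$. These come in pairs on the same four leaves. One member of each pair is *true* (displayed by $T$) and has $\Delta=1$. The other is *false* and has $\Delta=-1$.

If no $Q\in\mathcal Q_U$ satisfies $Q\le\pi$, then $\pi$ has the same convex refinements on both trees, and so $\Delta(\pi)=0$.

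Define $m$ by Möbius inversion, so that $\Delta(\pi)=\sum_{\sigma\le\pi}m(\sigma)$. The partition $\pi$ of a $k$-tuple satisfies $P(\pi\ge\sigma)=q(\sigma)^k$. Hence
$$\Gamma_U(k)=\sum_\sigma m(\sigma)\,q(\sigma)^k.\tag{2}$$
For $n=4$, this is the calculation of Steel and Penny (2000). The preceding observations give the following facts:

- $m(\sigma)=0$ unless $\sigma\ge Q$ for some $Q\in\mathcal Q_U$.
- $m(Q)=\Delta(Q)$ for $Q\in\mathcal Q_U$.
- $m(\sigma)=0$ if the only nonsingleton block of $\sigma$ has size four.
- $\sum_\sigma m(\sigma)=0$, since a constant character has score zero.

Let $\rho<1$ be the largest conditional probability of a state at one leaf, given the states at all the other leaves. We claim that
$$\Big|\Gamma_U(k)-\sum_{Q\in\mathcal Q_U}\Delta(Q)q(Q)^k\Big|\le n^3\rho^k\sum_{Q\in\mathcal Q_U}q(Q)^k.\tag{3}$$

To see this, consider $\Delta(\pi)-\sum\Delta(Q)$, where the sum is over those $Q\in\mathcal Q_U$ with $Q\le\pi$. This difference vanishes if there is no such $Q$, or if only four leaves lie in nonsingleton blocks of $\pi$. Otherwise, its absolute value is at most $n$ times the number of such $Q$. Given $\pi\ge Q$, the probability that some leaf outside $Q$ shares its word with another leaf is at most $n^2\rho^k$. This proves (3).

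Consistency of MP on four taxa means that the true quartet is heavier than both false ones. Under the hypothesis of (i), there is therefore $\delta>0$ such that each false weight is at most $1-\delta$ times the corresponding true weight. By (3),
$$\Gamma_U(k)\ge\left[1-(1-\delta)^k-2n^3\rho^k\right]\sum_{Q\in\mathcal Q_U,\ Q\text{ true}}q(Q)^k,\tag{4}$$
which is positive for large $k$.

For (ii), note that (3) holds for any pair of trees, so we may put the greedy tree in the role of $T$. Suppose the heaviest member of $\mathcal Q_U$ were displayed by $U$. Then $U$ would also display every previously accepted quartet, and this member would have been accepted, a contradiction. It therefore has $\Delta=1$, and it dominates (3) for large $k$.

It remains to check the assertion about the clock. Four-taxon consistency under a clock is classical (Hendy and Penny 1989), but we will need a quantitative version. Let $\gamma=r/(r-1)$, and regard the Poisson model as a random walk on $\mathbb Z_r$. Every nontrivial Fourier coefficient of the increment along a path of length $\ell$ equals $e^{-\gamma\ell}$.

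For a true quartet $ab|cd$, let $\theta_{uv}$ be this coefficient for the path from $u$ to $v$. Let $\theta_0$ be the coefficient for the internal path, and $\Pi$ the product of those for the four pendant paths. Expanding the indicators of equality gives
$$\begin{aligned}r^2q(ab|cd)&=1+(r-1)(\theta_{ab}+\theta_{cd})+(r-1)^2\Pi,\\ r^2q(ac|bd)&=1+(r-1)(\theta_{ac}+\theta_{bd})+(r-1)\big(1+(r-2)\theta_0\big)\Pi.\end{aligned}\tag{5}$$

Suppose the tree is clocklike with height $H$, and the internal path has length $x$. As in Theorem 4 of Steel and Penny (2000), $1-\theta_{uv}$ is a path metric on the same tree. It is obtained by moving each point at height $z$ to height $(1-e^{-2\gamma z})/2$. The internal path then has length at least $\gamma xe^{-2\gamma H}$, and twice its length equals $\theta_{ab}+\theta_{cd}-\theta_{ac}-\theta_{bd}$. Consequently,
$$q(ab|cd)-q(ac|bd)\ge\frac{2x}{r}e^{-2\gamma H}>0,\qquad q(ab|cd)>r^{-2}.\tag{6}$$
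The same holds with $ad|bc$ in place of $ac|bd$. The strict inequalities, and the positivity of all pattern probabilities, survive averaging over rates. This completes the proof.

Finally, give every edge the same length. Take $A$ and $C$ to be leaves, and $B$ and $D$ to be complete binary clades. All choices of one leaf from each clade then have the same quartet weights. As $B$ and $D$ become deeper, (5) gives $r^2[q(ab|cd)-q(ac|bd)]\to-(r-1)\theta_{ac}<0$. For a deep enough tree, (3) therefore gives $\Gamma_{T'}(k)<0$ for all large $k$.

### (b) Proof of Theorem 2

The algorithm of Fitch (1971) assigns to a leaf the set containing its word. To an internal vertex it assigns the intersection of its children's sets, or their union if they are disjoint. Let $F_X$ be the set obtained for clade $X$.

Given a word at the top of the stem, the least cost of $X$ is a constant, plus one if that word is outside $F_X$. Now minimize over the words at the two ends of the central edge. For $U=T'$, we find that $\Delta=0$ if some word lies in three of the four sets, and otherwise
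$$\Delta=\mathbf 1[F_A\cap F_B\ne\emptyset,\ F_C\cap F_D\ne\emptyset]-\mathbf 1[F_A\cap F_C\ne\emptyset,\ F_B\cap F_D\ne\emptyset].\tag{7}$$

Start the process with a word $w$ at one end of the central edge. The substitutions in the clades form a Poisson process of intensity $\kappa$ with respect to the lengths $t_e$. The number on the central edge is Poisson with mean $\kappa\epsilon y$. Each substitution affects an independent, uniformly chosen site.

Call a path *clean* if it carries no substitution. Call a clade *live* if a clean path joins its top to a leaf. Suppose the substitutions in a clade all affect different sites. Then sibling Fitch sets can share only the word at their parent. By induction, the word at the top belongs to the Fitch set exactly when the clade is live.

An *accident* is either a substitution on the central edge or a pair of substitutions at the same site. The expected number of pairs of accidents is $O(\epsilon^2)$, and $|\Delta|\le1$. We may therefore treat each accident as if it were the only one. With no accident, two clades can share only $w$, and (7) gives $\Delta=0$.

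If the accident is a central substitution, then $\Delta=1$ when all four clades are live, and $\Delta=0$ otherwise. This contributes $\kappa\epsilon y\,s_As_Bs_Cs_D$.

If the accident is a pair within one clade, two clades can again share only $w$, so $\Delta=0$.

Now suppose the pair lies at points $u\in C$ and $v\in D$. A second word $w'$, differing from $w$ only at the affected site, can be shared only if both substitutions produce the same state. This has probability $1/(r-1)$. By (7), $\Delta$ is then 1 if $A$ and $B$ are live and both $F_C$ and $F_D$ contain $w'$ but not $w$. In all other cases $\Delta=0$.

Call a point of a clade *critical* if the clade is live and every clean path from its top to a leaf passes through that point. We claim that $F_C$ contains $w'$ but not $w$ exactly when $u$ is critical for the remaining substitutions.

If $F_C$ has this property, then the path to some leaf carries only the substitution at $u$, and no path to a leaf is clean. So $u$ is critical. Conversely, suppose $u$ is critical. Then $w\notin F_C$, and $w'$ belongs to the Fitch set just below $u$. No side branch above $u$ is live, so all Fitch operations above $u$ are unions, and $w'\in F_C$.

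An additional substitution destroys liveness exactly when it falls at a critical point. Hence
$$\int_XP(u\text{ is critical})\,du=-s_X'=s_X\tau_X,\tag{8}$$
an instance of the Margulis-Russo formula (Russo 1981).

Pairs at the same site have intensity $\kappa^2/k=\kappa\epsilon$. By the Mecke formula (Last and Penrose 2017), we may integrate over their positions while treating the remaining substitutions as an independent copy of the Poisson process. Pairs in $C$ and $D$ therefore contribute
$$\kappa\epsilon\,s_As_Bs_Cs_D\,\tau_C\tau_D/(r-1).$$
Pairs in $A,B$ contribute the analogous positive term. Pairs in $A,C$ or $B,D$ contribute the analogous negative terms, and pairs in $A,D$ or $B,C$ contribute nothing. Adding these terms gives (1).

We record two properties of $\tau_X$. By (8), it is the expected length of the critical set given liveness, so it lies between zero and the greatest depth of a leaf in $X$. Also, if the least depth is $h$ and is attained by $M$ leaves, then $s_X\sim Me^{-\kappa h}$ and $\tau_X\to h$ as $\kappa\to\infty$.

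### (c) Proof of Theorem 3

By (2), each $\Gamma_U(k)$ is either identically zero or eventually of constant sign. Every consistency set is therefore finite or cofinite. Under a clock it is cofinite, by Theorem 1.

For the constructions we use the setting of Theorem 2. That theorem is only asymptotic, so we first establish a lemma that gives control of every $k\ge1$ and every competing tree.

Each $q(\sigma)$ is analytic in the edge lengths and equals 1 when they vanish. Thus $L_\sigma=-\epsilon^{-1}\ln q(\sigma)$ is analytic in $(t,y,\epsilon)$ near $\epsilon=0$. Its value at $\epsilon=0$ is the *span* of $\sigma$: the sum of $t_e$ over the noncentral edges that separate two leaves of some block. With $\kappa=k\epsilon$, equation (2) becomes
$$\Gamma_U=\sum_\sigma m(\sigma)e^{-\kappa L_\sigma}.\tag{9}$$
This is analytic for all real $\kappa$, and it vanishes at $\kappa=0$. By Theorem 2,
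$$\Gamma_{T'}=\kappa\epsilon\,G(\kappa;t,y,\epsilon),$$
where $G$ is analytic and $G(\kappa;t,y,0)$ is the coefficient of $\kappa\epsilon$ in (1).

Let $t$ and $y$ depend polynomially on $\epsilon$ and on a vector $\zeta$ near some $\zeta^*$. Assume that at $\epsilon=0$ the vector $t$ has a positive value $t^0$ that does not depend on $\zeta$. From now on, spans are evaluated at $t^0$, and so is $P(\kappa)=s_As_Bs_Cs_D$. Call a set of four leaves, or a quartet on it, *central* if it has one leaf in each clade. We impose three conditions.

1. The clades $A$ and $B$ are identical, including their edge lengths, and $y>0$ for small $\epsilon>0$.
2. Every true noncentral quartet has smaller span than every central quartet. The central sets of least span are equivalent under symmetries of the individual clades that preserve edge lengths for all $\zeta$ and $\epsilon$.
3. For some integer $p\ge1$, we have $\Gamma_{T'}=\kappa\epsilon^pP(\kappa)W(\kappa;\zeta,\epsilon)$ with $W$ analytic. The function $W^*(\kappa)=W(\kappa;\zeta^*,0)$ vanishes to order exactly $K$ at 0, has no positive zero, and has a finite nonzero limit $W^*(\infty)$. The map from $\zeta$ to the first $K$ Taylor coefficients of $W(\cdot\,;\zeta,0)$ at 0 has rank $K$ at $\zeta^*$.

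**LEMMA.** *Assume conditions 1–3, and let $0<k_1<\dots<k_K$ be nonintegers. For every sufficiently small $\epsilon>0$, there is a $\zeta$ with the following property. For all $k\ge1$, $\Gamma_{T'}(k)$ has the sign of $W^*(\infty)\prod_i(k-k_i)$, and $\mathrm{MP}_k$ is consistent exactly when this sign is positive.*

*Proof.* We first treat $T'$ for bounded $\kappa$. The divided differences $W[\epsilon k_1,\dots,\epsilon k_i]$, for $1\le i\le K$, are smooth in $(\zeta,\epsilon)$. At $\epsilon=0$ they are the first $K$ Taylor coefficients. By the implicit function theorem, they all vanish along some curve $\zeta(\epsilon)\to\zeta^*$. Along this curve,
$$W(\kappa)=W[\epsilon k_1,\dots,\epsilon k_K,\kappa]\prod_i(\kappa-\epsilon k_i).$$
The first factor converges to $W^*(\kappa)/\kappa^K$, uniformly on any fixed interval $[0,\kappa_1]$. That limit has the sign of $W^*(\infty)$ throughout the interval. So $\Gamma_{T'}$ has the required sign for $0<\kappa\le\kappa_1$ once $\epsilon$ is small.

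Next we treat $T'$ for large $\kappa$. The set $\mathcal Q_{T'}$ consists of the central quartets $ab|cd$ and $ac|bd$. Let $L^*$ be their least span, attained on $M$ central sets. By condition 2 and the listed properties of $m$, the terms of (9) with span $L^*$ add up to
$$M\left(e^{-\kappa L_1}-e^{-\kappa L_2}\right),$$
where $L_1$ and $L_2$ belong to the true and false quartets. Call this the main part. The remaining terms have span at least $L^*+3\eta$, for some $\eta>0$.

At $\epsilon=0$, with $\zeta$ fixed, each $\epsilon$-derivative of a term is a polynomial in $\kappa$ times $e^{-\kappa\cdot\mathrm{span}}$. Such functions with different spans are linearly independent. Since $\Gamma_{T'}$ is divisible by $\epsilon^p$, so are the main part and the remainder separately.

In particular, $L_2-L_1=\epsilon^p\beta(\zeta,\epsilon)$ with $\beta$ analytic. Comparing coefficients of $\epsilon^p$, and using $P(\kappa)\sim Me^{-\kappa L^*}$, gives $\beta(\zeta^*,0)=W^*(\infty)$.

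Near $(\zeta^*,0)$, each $L_\sigma$ is within $\eta$ of its span and has bounded derivatives. The main part therefore has the sign of $W^*(\infty)$, and its absolute value is at least a positive constant times $\epsilon^p\kappa e^{-\kappa(L^*+\eta)}$. By Taylor's theorem in $\epsilon$, the remainder is
$$O\left(\epsilon^p(1+\kappa)^pe^{-\kappa(L^*+2\eta)}\right).$$
The main part thus dominates beyond some $\kappa_1$ that does not depend on $\epsilon$. This settles $T'$. By condition 1, the third arrangement of the four clades has the same expected score as $T'$.

Any other tree $U\ne T$ lacks the split of some noncentral edge $e$ of $T$. We show that $\Gamma_U>0$ for all $\kappa>0$.

The tree $U$ fails to display some true quartet whose two pairs are separated by $e$, and this quartet is noncentral. On a noncentral set, the true quartet has smaller span than the false ones. It also has smaller span than every strictly coarser partition. By condition 2, the nonzero terms of least span in (9) therefore all belong to true quartets and have coefficient $+1$. Hence $\Gamma_U>0$ beyond some $\kappa_2$, uniformly near $(\zeta^*,0)$.

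At $\epsilon=0$, expression (9) equals $E[\Delta(\pi)]$, where $\pi$ is obtained by cutting each noncentral edge $e'$ independently with probability $1-e^{-\kappa t^0_{e'}}$. This is the random cluster model (see Mossel and Steel 2005). Such a partition is convex on $T$, so $\Delta\ge0$. Moreover, $\Delta\ge1$ when $e$ alone is cut. Thus, at $\epsilon=0$, the analytic function $\Gamma_U/\kappa$ is bounded away from zero on $[0,\kappa_2]$. By continuity it stays positive there for small $\epsilon$, which proves the lemma.

Given $S$, we take the $k_i$ to be its switches plus $\frac12$. It remains to find families satisfying conditions 1–3, with $W^*(\infty)$ positive if $S$ is cofinite and negative if $S$ is finite.

*Parts (i) and (ii).* Put $h=2K+2$. We use a clade $Z$ with distinguished sets of edges $E_0,\dots,E_K$, all having $t_e=2$. The set $E_0$ consists of the stem.

- For (i), $Z$ is a path $e_0,\dots,e_K$ ending in a leaf, with a side leaf of depth $h+1$ attached at each interior vertex. Here $E_j=\{e_j\}$.
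- For (ii), $Z$ is a complete binary clade with $2^K$ leaves, and $E_j$ consists of its $2^j$ edges at level $j$.

Let $A,B,C$ be copies of $Z$, and let $D$ be a leaf with $t_e=\lambda>h+1$. The numbers of taxa are as claimed. Put $y=\epsilon v+\epsilon^2$. In $C$ only, add $\epsilon z_j$ to $t_e$ for each $e\in E_j$, and add a further $\epsilon y$ on the stem. The numbers $v,z_0,\dots,z_K$ will be linear functions of $\zeta$.

We have $L^*=3h+\lambda$. In a true noncentral quartet, one pair is joined below the stem of a clade, by a path of length at most $2h-2$. The other pair is joined by a path of length at most $h+1+\lambda$. The sum is less than $L^*$. The central set of least span is unique in (i), and all central sets are equivalent in (ii). So condition 2 holds.

By symmetry, $G(\kappa;t^0,0,\epsilon)=0$ for every $\epsilon$. We may therefore take $p=2$, and differentiating (1) gives
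$$W(\kappa;\zeta,0)=v+\frac{\lambda-\tau}{r-1}\sum_{j=0}^Kz_j\Phi_j .\tag{10}$$
Here $\tau=\tau_Z\le h+1$, and $\Phi_j$ is the derivative of $\tau_Z$ with respect to the common length of the edges in $E_j$.

We claim that $\Phi_j$ vanishes to order exactly $j$ at 0, is positive on $(0,\infty)$, and tends to 1 at infinity. Since $\partial s_Z/\partial t_e=-\kappa P(e\text{ is critical})$, we have
$$\Phi_j=(\kappa w_j)',$$
where $w_j$ is the probability, given liveness, that some edge of $E_j$ is critical. Clearly $w_0=1$. Conditioning level by level gives $w_j=\varphi_1\cdots\varphi_j$, where
$$\varphi_i=\left(1+\frac{p_i'}{p_i(1-p_i')}\right)^{-1}\ \text{ in (i)},\qquad \varphi_i=\frac{2(1-p_i)}{2-p_i}\ \text{ in (ii)}.$$
Here $p_i$ is the probability that a subclade with stem in $E_i$ is live. In (i), $p_i'=e^{-\kappa u_i}$, where $u_i=h+1-2i$ is the length of the adjacent side edge.

In (i), the leaves of this subclade have depth at most $u_i$, and one has depth $u_i-1$. By the bound on $\tau_X$ in section (b), $p_i'/p_i$ is nonincreasing, and it is at most $e^{-\kappa}$. So in both cases $\varphi_i$ has a simple zero at 0 and increases to 1. Hence $w_j$ vanishes to order $j$, and $\Phi_j\ge w_j>0$ for $\kappa>0$. Finally, $w_j$ is a ratio of finite sums of exponentials and tends to 1, so $\kappa w_j'\to0$. The claim follows.

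For (i), take $v=0$, $\zeta=z$, and $\zeta^*=\pm(0,\dots,0,1)$. Then $y=\epsilon^2>0$ and
$$W^*=\pm(\lambda-\tau)\Phi_K/(r-1).$$
The rank condition holds because the $\Phi_j$ vanish to orders $0,1,\dots,K$. Both signs are available, so (i) follows.

For (ii), take
$$z_j=\zeta_j\ \ (j\ge1),\qquad z_0=-\sum_{j\ge1}\zeta_j,\qquad v=\frac{\lambda}{r-1}\sum_{j\ge0}\zeta_j .$$
All leaves of $A$, $B$ and $C$ are then at distance $\epsilon h+\epsilon^2y$ from the vertex where $C$ meets $D$. For small $\epsilon$, a clock therefore holds, with the root on the edge to $D$. Equation (10) becomes
$$W(\kappa;\zeta,0)=\frac{\lambda-\tau}{r-1}\sum_{j=0}^K\zeta_j\Psi_j,\qquad\Psi_j=\Phi_j+\frac{\tau}{\lambda-\tau}.$$

As $\lambda\to\infty$, we have $\Psi_j\to\Phi_j$ uniformly on $[0,\infty)$, and each derivative converges uniformly on $[0,1]$. For large $\lambda$, the Taylor coefficients of the $\Psi_j$ of orders $0,\dots,K$ thus form an invertible matrix. Choose $\zeta^*$ so that $\Psi=\sum_j\zeta_j^*\Psi_j$ agrees with $\Phi_K$ through order $K$ at 0. Then $\zeta^*\to(0,\dots,0,1)$.

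It follows that $\Psi/\Phi_K\to1$ uniformly on $(0,\infty)$. On $(0,1]$ this is a consequence of Taylor's theorem. On $[1,\infty)$ it holds because the $\Phi_j$ are bounded and $\Phi_K$ is bounded away from zero. Fixing a large $\lambda$, we obtain $v>0$ and condition 3 with $W^*(\infty)>0$. This proves (ii).

*Part (iii).* Let $A$ and $B$ be leaves with $t_e=h$, and let $D$ be a leaf with $t_e=\lambda$. Let $C$ consist of two leaves with $t_e=1$, on a stem with $t_e=u+\epsilon y$. Take $y=\zeta$ and $p=1$. At $\epsilon=0$,
$$\tau_C=u+\varphi,\qquad\varphi=\frac{2(1-e^{-\kappa})}{2-e^{-\kappa}},$$
and so
$$W(\kappa;\zeta,0)=\zeta+\frac{(\lambda-h)(u+\varphi-h)}{r-1}.$$
Put $\zeta^*=1/(r-1)$.

The choice $(h,\lambda,u)=(3,4,2)$ satisfies a clock and gives $W^*=\varphi/(r-1)$. The choice $(2,1,3)$ gives $W^*=-\varphi/(r-1)$. True noncentral quartets have span at most 9 and 6, respectively, while $L^*$ is 13 and 9. Conditions 1–3 therefore hold with $K=1$, which completes the proof.

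### (d) Proof of Theorem 4

Suppose both conditions hold. Fix a clocklike model, possibly with rate variation, and a tree $U\ne T$. Let $V$ be the sum of $q(Q)^k$ over the true quartets in $\mathcal Q_U$.

For large $k$, (4) gives $E[\Delta]\ge V/2$. Also $E[\Delta^2]\le2n^2V$, since $\Delta(\pi)=0$ unless $\pi\ge Q$ for some $Q\in\mathcal Q_U$. By Chebyshev's inequality, the probability that $U$ scores at least as well as $T$ is at most
$$\frac{8n^2}{\lfloor N/k\rfloor V}.$$
Every true quartet has weight greater than $r^{-2}$, so $V\ge r^{-(2-\eta)k}$ for some fixed $\eta>0$. Since $k\le(\frac12+o(1))\log_rN$, the bound tends to zero. Summing over $U$ proves sufficiency.

If $k(N)$ does not tend to infinity, it takes some value $k$ infinitely often. Section (c) supplies a five-taxon clocklike tree with $\Gamma_{T'}(k)<0$, and the method fails along that subsequence.

Suppose instead that $k(N)\ge(\frac12+\eta)\log_rN$ infinitely often, where $0<\eta<1$. By (5), a four-taxon clocklike tree with sufficiently long pendant edges has all three weights at most $r^{-2+\eta}$. Along the subsequence, the probability that any tuple is informative is at most $3Nr^{-(2-\eta)k}$, which tends to zero. All three trees then tie, so the method is inconsistent.

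### (e) Proof of Theorem 5

Let $\psi(\ell)=(1+(r-1)e^{-\gamma\ell})/r$. This is the probability that a site has the same state at both ends of a path of length $\ell$. It is also the largest transition probability along that path, and it satisfies $\psi(\ell)\ge e^{-\ell}$.

*Upper bound.* Since $\gamma\le2$ and $f\le\frac12$, we have
$$\rho\le\psi(f)\le1-f+f^2\le e^{-f/2}.$$
Some leaf is within $\log_2n$ edges of the root, so $H\le g\log_2n$. By (6), we may take $\delta=(2f/r)n^{-6g}$ in (4). For $k\ge1/f$, this gives $1-(1-\delta)^k\ge n^{-6g}/r$. The bracket in (4) is therefore positive whenever $k>(2/f)\ln(2rn^{3+6g})$.

*Lower bound.* Assume that $f\le g/2$ and that
$$4\psi(g)^{g/(5f)}\le e^{-g}.\tag{11}$$
Both hold for small $f$. Begin with a complete rooted binary tree of depth $j+2$, with all edges of length $g$. Its four clades at depth two are $A,B$ on one side of the root and $C,D$ on the other. Call its leaves *tips*.

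Replace each tip of $A$ and $B$ by two leaves on edges of length $f$, below a stem of length $g-f$. The resulting tree is clocklike, has $6\cdot2^j$ leaves, and has all edge lengths in $[f,g]$. Put
$$k=\lfloor jg/(5f)\rfloor,\qquad R=r^k.$$
We show that $\Gamma_{T'}(k)<0$ for large $j$. Implied constants below do not depend on $j$.

Each tip carries a set of one or two words. Say that two tips *meet* if their sets intersect. For tips $a\in A$, $b\in B$, $c\in C$ and $d\in D$, let $E^+$ be the event that $a$ meets $b$ and $c$ meets $d$. Let $E^-$ be the event that $a$ meets $c$ and $b$ meets $d$.

If none of these events occurs, then (7) gives $\Delta=0$. If some $E^\pm$ occurs and no third pair of tips meets, then each clade's Fitch set is the union of its tip sets, and $\Delta=\pm1$. Hence
$$\Big|\Gamma_{T'}(k)-\sum_{a,b,c,d}\big[P(E^+)-P(E^-)\big]\Big|\le2\sum_{a,b,c,d,\pm}P(E^\pm\text{ and a third pair meets}).\tag{12}$$

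Represent each tip by its leaf, or by the parent of its two leaves. These vertices are at distance at least $jg$ from the central edge. Given the words at the ends of that edge, the words at the representatives of $a,b,c,d$ are independent. Their joint density relative to the uniform distribution is thus $1+O(ke^{-jg})$. Up to this factor, we may calculate as if these four words were independent and uniform on $\mathbb Z_r^k$.

Under that assumption, the sets at $a$ and $b$ are independent uniform translates of $\{0,J\}$ and $\{0,J'\}$. Here $J$ and $J'$ are independent increments along paths of length $2f$. Let $\nu\le2$ be the expected size of either set. Then $P(E^-)=\nu^2/R^2$, whereas
$$P(E^+)=R^{-2}\,E\big|\{0,J\}-\{0,J'\}\big|\le(\nu^2-\xi)/R^2,\qquad\xi=P(J=J'\ne0).$$
The inequality holds because the set of differences has size at most the product of the two sizes, and is strictly smaller when $J=J'\ne0$. Since $\psi(2f)^2<\psi(4f)$,
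$$\xi=\psi(4f)^k-\psi(2f)^{2k}\ge c_0\psi(4f)^k\ge c_0e^{-4jg/5}$$
for a constant $c_0>0$.

We now bound the right side of (12). A third meeting among $a,b,c,d$ connects all four tips, and so has joint probability $O(R^{-3})$ with $E^\pm$. For any other tip, condition on all the words outside that tip and its stem. Each of its leaves then takes a specified word with probability at most $\psi(g)^k$. There are $O(4^j)$ pairs of leaves, and $R^{-1}\le\psi(g)^k$. Each probability on the right of (12) is therefore
$$O\left(R^{-2}4^j\psi(g)^k\right)=O\left(R^{-2}e^{-jg}\right),$$
by (11).

There are $16^j$ choices of $(a,b,c,d)$, so
$$16^{-j}R^2\,\Gamma_{T'}(k)\le-c_0e^{-4jg/5}+O\left(ke^{-jg}\right).$$
This is negative for large $j$. Taking $j=\lfloor\log_2(n/6)\rfloor$ gives $k_0(n)>k>\frac{g}{6f}\log_2n$ for large $n$, as required.
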